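# An Approximation Scheme for Kamada–Kawai Embedding of Arbitrary Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kamada–Kawai form of multidimensional scaling places $n$ objects in $\mathbb R^k$ so as to minimize the mean squared relative error of their distances. The known approximation algorithms depend on the aspect ratio $\Delta$ of the input. One reaches $\mathrm{OPT}+\varepsilon$ in time exponential in a power of $\Delta$. Another runs in time quasi-polynomial in $\Delta$, but loses a logarithmic factor and a power of $\mathrm{OPT}$. We remove the dependence on $\Delta$. For every finite metric, every $k$ and every $\varepsilon>0$, our algorithm reaches expected stress at most $\mathrm{OPT}+\varepsilon$ in $O(n^3+nk)+f(\varepsilon)$ operations, where $f$ is doubly exponential in a power of $1/\varepsilon$. It first solves a regularized problem that discounts very short distances. It then resamples the solution locally and takes one majorization step. The optimal stress can also be estimated from a number of distances that depends only on $\varepsilon$. Finally, the triangle inequality is necessary: for general dissimilarities and each fixed $k\ge2$, achieving some constant additive error is NP-hard.

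**Keywords:** multidimensional scaling, Kamada–Kawai stress, approximation scheme, metric embedding, graph drawing

## 1 Introduction

Multidimensional scaling (MDS) represents a table of distances by points in a low-dimensional Euclidean space. It is a standard tool for dimension reduction and visualization. The formulation of Kamada and Kawai (1989) scores a configuration $x=(x_1,\dots,x_n)$ by its *stress*

$$
S(x)=\frac1{n(n-1)}\sum_{i\ne j}\Big(1-\frac{|x_i-x_j|}{d_{ij}}\Big)^2 .
$$

Because errors are relative, short distances count as much as long ones. This makes the objective popular for graph drawing, and it also makes it hard to optimize. A displacement that is harmless for most pairs can create a huge error on one short pair.

Let $\mathrm{OPT}_k\in[0,1]$ be the smallest stress in $\mathbb R^k$. Let $\Delta$ be the ratio of the largest input distance to the smallest. Previous guarantees leave three gaps.

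1. **Running time.** Demaine et al. (2021) reach $\mathrm{OPT}_k+\varepsilon$ in time $n^2\,2^{\mathrm{poly}(k\Delta/\varepsilon)}$. This is a polynomial-time scheme for graphs of small diameter, but it gives no useful bound even for grids.

2. **Accuracy.** For constant $k$, Bakshi et al. (2025) reduce the time to $n^{O(1)}2^{\mathrm{poly}(\log\Delta/\varepsilon)}$. Their bound on the stress has the weaker form $O(\log\Delta)\,\mathrm{OPT}_k^{\Omega(1)}+\varepsilon$. When $\mathrm{OPT}_k$ is constant and $\Delta$ is large, it exceeds the trivial bound of $1$.

3. **Objective.** Anderson, Bakshi and Hopkins (2025) give a polynomial-time additive scheme for raw stress, which measures absolute errors. That objective gives no control of relative errors on short distances.

These results leave open whether Kamada–Kawai stress has a polynomial-time additive approximation scheme. We prove that it has one for all metrics and all target dimensions (Theorem 3). The error and the operation count do not involve $\Delta$, and the exponent of $n$ depends on neither $k$ nor $\varepsilon$. In particular, the scheme applies to the shortest-path metric of every connected graph. We also prove that, unless $\mathrm P=\mathrm{NP}$, no such scheme exists for non-metric dissimilarities in any fixed dimension $k\ge2$ (Theorem 4).

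The method has two stages. The first raises each distance that is very small compared with the distance from its endpoints to a set of random landmarks. This yields a dense constraint satisfaction problem with bounded costs, which sampling solves. The true stress of its solution may be arbitrarily large.

The second stage, which is our main technical contribution, repairs this solution. Each object copies the position of a random nearby object, and we then solve one linear system. We show that this turns any good regularized solution into a true solution of almost the same value. The proof makes no assumption on the intrinsic dimension of the metric.

### 1.1 Related Literature

The closest works are Demaine et al. (2021) and Bakshi et al. (2025). The former also prove NP-hardness for inverse-polynomial additive error, so a running time polynomial in both $n$ and $1/\varepsilon$ should not be expected. For raw stress, Cayton and Dasgupta (2006) prove NP-hardness, and Anderson et al. (2025) give the scheme mentioned above. Fan (2026) gives an approximation scheme for a third objective, the number of distances that must be changed.

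Our first stage combines known tools. Landmarks were used for MDS by de Silva and Tenenbaum (2004). The blockwise sampling argument is that of Goldreich, Goldwasser and Ron (1998), and dense constraint satisfaction was first applied to this objective by Demaine et al. (2021). We modify an optimal configuration in the manner of Lipschitz truncation (Acerbi and Fusco, 1984). Large target dimensions are handled by Gaussian projection, as in Bartal, Fandina and Neiman (2019).

The linear system in the second stage is the Guttman transform, which is one iteration of SMACOF (Guttman, 1968; de Leeuw, 1977). The resampling uses exponential clocks (Buchbinder, Naor and Schwartz, 2013). Its analysis draws on random partitions whose padding depends on local volume growth (Calinescu, Karloff and Rabani, 2001; Fakcharoenphol, Rao and Talwar, 2004), and on their use for Lipschitz extension (Lee and Naor, 2005). Here the loss due to volume growth cancels against the number of pairs that incur it.

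### 1.2 Notation

Let $V=\{1,\dots,n\}$ with $n\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and put $B(i,r)=\{j\in V:d_{ij}\le r\}$. For an array $F$ on $V^2$, let

$$
\operatorname{av}F=n^{-2}\sum_{i,j}F_{ij},\qquad \|F\|_{\rm av}=(\operatorname{av}F^2)^{1/2}.
$$

For a random vector $Z$, let $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The letter $C$ denotes an absolute constant that may differ between occurrences. Ties are broken by a fixed rule. An *operation* is an arithmetic operation, a comparison, a square root, or a draw of a uniform or exponential random variable.

Section 2 defines the objectives, Section 3 gives the algorithms, and Section 4 states the guarantees. Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Stress Objectives

### 2.1 Kamada–Kawai Stress

For a configuration $x$, let $R_{ij}(x)=|x_i-x_j|/d_{ij}$ for $i\ne j$, and let $R_{ii}(x)=0$. It is convenient to work with

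$$
G(x)=\operatorname{av}\big(R(x)^2-2R(x)\big)=\|1-R(x)\|_{\rm av}^2-1 .
$$

Since $S=1+\frac n{n-1}G$, an additive error in $G$ causes at most twice that error in $S$.

The function $G$ is coercive modulo translations, so it has a minimizer $x^*$. Its value $G^*$ lies in $[-1,0]$. Optimality under rescaling gives $\operatorname{av}R(x^*)^2=\operatorname{av}R(x^*)$. By the Cauchy–Schwarz inequality,

$$
\operatorname{av}R(x^*)^2=\operatorname{av}R(x^*)\le1. \tag{1}
$$

**Remark 1 (Connection to majorization).** Let $\xi_{ij}=-\xi_{ji}$ be vectors of norm at most $1$, and define

$$
Q_\xi(y)=\frac1{n^2}\sum_{i\ne j}\Big(\frac{|y_i-y_j|^2}{d_{ij}^2}-\frac{2\langle\xi_{ij},y_i-y_j\rangle}{d_{ij}}\Big).
$$

Then $G(y)\le Q_\xi(y)$ for every $y$. The function $Q_\xi$ is a convex quadratic, and its minimizers are the solutions of the Laplacian system

$$
\sum_{j\ne i}\frac{y_i-y_j}{d_{ij}^2}=\sum_{j\ne i}\frac{\xi_{ij}}{d_{ij}},\qquad i\in V. \tag{2}
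$$

### 2.2 Regularized Stress

Fix an accuracy parameter $\delta$ such that $1/\delta$ is an integer and $1/\delta\ge10$. Set

$$
m=\delta^{-1},\qquad L=\delta^{-5},\qquad \sigma=4^{-L}.
$$

Let $A\subseteq V$ be a nonempty set of *landmarks*. Write $\nu(i)$ for a landmark nearest to $i$, and put $\rho_i=d_{i\nu(i)}$. For $i\ne j$, define

$$
D_{ij}=\max\{d_{ij},\sigma\rho_i,\sigma\rho_j\},\qquad \bar R_{ij}(x)=\frac{|x_i-x_j|}{D_{ij}},
$$

and let $\bar R_{ii}=0$. The regularized objective is

$$
\bar G(x)=\operatorname{av}\big(\bar R(x)^2-2\bar R(x)\big).
$$

The regularization changes only pairs in the set

$$
\Theta=\{(i,j)\in V^2:d_{ij}<\max(\rho_i,\rho_j)\}.
$$

We write $\theta=|\Theta|/n^2$.

## 3 Proposed Methods

### 3.1 Landmark Search

Suppose that $k\le1/\delta$ and $|A|\le m$. Root a minimum spanning tree of $A$. A *labeling* $g$ assigns a vector $g_e\in\mathbb R^k$ to each tree edge $e$ and a vector $g_i\in\mathbb R^k$ to each object $i$.

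A labeling defines a configuration as follows. Put $w_{\rm root}=0$, and put $w_a=w_b+d_{ab}\,g_{ab}$ when $b$ is the parent of $a$. Then let

$$
x_i(g)=w_{\nu(i)}+\rho_i\,g_i. \tag{3}
$$

We take labels from the grid $\Gamma=h\mathbb Z^k\cap[-H,H]^k$, where

$$
H=3k2^L,\qquad h=\frac{\delta\sigma}{5mk}.
$$

Once the tree labels are fixed, $\bar R_{ij}^2-2\bar R_{ij}$ is a function $F_{ij}(g_i,g_j)$ of two labels. Set

$$
\Lambda=(5mkH/\sigma)^2,\qquad J=\Lambda/\delta,\qquad N=\lceil2J^2\ln(2|\Gamma|)\rceil .
$$

**Algorithm 1: Landmark search**

1. Draw $m$ independent uniform objects, and let $A$ be the set that they form.
2. Split $V$ into blocks $V_1,\dots,V_J$, possibly empty, each of size at most $\lceil n/J\rceil$. For each $t$, draw independent uniform objects $j_{t1},\dots,j_{tN}\in V$.
3. Enumerate all tree labels in $\Gamma$ and all guesses $\gamma_{tl}\in\Gamma$, for $t\le J$ and $l\le N$. For each such choice, label $i\in V_t$ by
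$$
g_i\in\arg\min_{\gamma\in\Gamma}\sum_{l=1}^NF_{i\,j_{tl}}(\gamma,\gamma_{tl}).
$$
Let $\mathcal L$ be the list of resulting configurations (3), together with the zero configuration. Positions are computed only when needed.
4. Draw $\lceil2J^2\ln(2|\mathcal L|)\rceil$ independent uniform pairs from $V^2$. Select the member of $\mathcal L$ with the smallest average of $\bar R^2-2\bar R$ on these pairs. Call that average $\widehat G$.
5. **Output:** the selected configuration if its exact value of $\bar G$ is nonpositive, and the zero configuration otherwise.

### 3.2 Resampling and One-Step Refinement

**Algorithm 2: Resampled majorization**

1. **Input:** the landmarks $A$ and a configuration $x$. Let $U=V\setminus A$.
2. **Scale.** Draw $s$ uniformly from $\{2^{-L-1},2^{-L-2},\dots,2^{-2L}\}$, and put $r_i=s\rho_i$. For $i,c\in U$, let
$$
f_c(i)=\max(r_i-d_{ic},0),\qquad \phi_c(i)=\frac{f_c(i)^2}{\sum_{c'\in U}f_{c'}(i)^2}.
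$$
3. **Resampling.** For each $c\in U$, draw a standard exponential variable $W_c$. Also draw a representative $\pi_c\in U$, with $\Pr(\pi_c=a)$ proportional to $\phi_c(a)$. All draws are independent. For $i\in U$, let
$$
\kappa(i)=\arg\min_{c:\,f_c(i)>0}\frac{W_c}{f_c(i)^2},\qquad T(i)=\pi_{\kappa(i)} .
$$
For $i\in A$, let $T(i)=i$. Set $\tilde x_i=x_{T(i)}$.
4. **Output:** a solution $\hat x$ of (2) with $\xi_{ij}=(\tilde x_i-\tilde x_j)/|\tilde x_i-\tilde x_j|$, taking $\xi_{ij}=0$ when $\tilde x_i=\tilde x_j$.

**Remark 2.** To see the purpose of resampling, suppose that the objects come in many small, extremely tight clusters. Pairs within clusters are rare, so the regularized objective allows a cluster to be scattered. The system (2) would pull it back together by averaging the forces on its members, and those forces may cancel. Resampling instead moves the whole cluster to the position of one member, which preserves the distribution of positions.

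## 4 Theoretical Guarantees

**Assumption 1.** The numbers $d_{ij}$ form a metric on $V$.

### 4.1 Guarantees for the Two Stages

**Theorem 1.** *Suppose that Assumption 1 holds and $k\le1/\delta$. Let $x^\circ$ be the output of Algorithm 1, and put $\bar G_{\min}=\min_{x\in\mathcal L}\bar G(x)$. Then $\bar G(x^\circ)\le0$, and*

$$
\mathbb E\theta\le2\delta,\qquad \mathbb E|\widehat G-\bar G_{\min}|\le\delta,\qquad
\mathbb E\bar G_{\min}\le\mathbb E\bar G(x^\circ)\le G^*+C\sqrt\delta .
$$

**Theorem 2.** *Suppose that Assumption 1 holds. For any nonempty $A\subseteq V$ and any configuration $x$ with $\bar G(x)\le0$, the output of Algorithm 2 satisfies*

$$
\mathbb E\,G(\hat x)\le\bar G(x)+C\sqrt{\delta+\theta}.
$$

**Remark 3.** Theorem 2 requires no bound on the true stress of $x$. Its constant does not depend on $k$ or on the metric. It therefore applies to any method for minimizing the regularized objective.

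### 4.2 The Approximation Scheme

**Theorem 3.** *Suppose that Assumption 1 holds. There is a randomized algorithm that, given any $k\ge1$ and $\varepsilon\in(0,1)$, returns a configuration $\hat x$ in $\mathbb R^k$ with*

$$
\mathbb E\,S(\hat x)\le\mathrm{OPT}_k+\varepsilon .
$$

*It uses $O(n^3+nk)+2^{2^{O(\varepsilon^{-10})}}$ operations.*

**Remark 4.** By Markov's inequality, the best of $t$ independent runs has stress at most $\mathrm{OPT}_k+2\varepsilon$ with probability at least $1-2^{-t}$.

For rational inputs and fixed $\varepsilon$, the algorithm also runs in time polynomial in the bit length. It suffices to compute the costs to within $\delta$, to replace each $\xi_{ij}$ by a rational vector in the unit ball within $\delta$ of it, and to simulate the random choices to total variation $\delta$. The system (2) is then rational. These changes add $O(\delta)$ to the expected error, since the minimum of $Q_\xi$ lies in $[-1,0]$ and is 2-Lipschitz in $\xi$ for the norm $\|\cdot\|_{\rm av}$.

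**Corollary 1.** *Under Assumption 1, $\mathrm{OPT}_k$ can be estimated with expected absolute error at most $\varepsilon$ from the distances among $2^{O(\varepsilon^{-10})}$ uniformly sampled objects. This number does not depend on $n$, $k$ or $\Delta$.*

### 4.3 Necessity of the Triangle Inequality

**Theorem 4.** *For every fixed $k\ge2$ there is $\varepsilon_k>0$ such that the following problem is NP-hard: given symmetric positive rational dissimilarities with $\Delta\le n^3$, approximate $\mathrm{OPT}_k$ to within additive error $\varepsilon_k$.*

**Remark 5.** For general dissimilarities, even a scheme with running time $n^{O(1)}2^{\mathrm{poly}(\log\Delta/\varepsilon)}$ would therefore give quasi-polynomial algorithms for NP.

## 5 Discussion

On metric inputs, the aspect ratio is no obstacle to additive approximation of Kamada–Kawai stress. On general dissimilarities it is an obstacle, already in the plane.

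Our running time is doubly exponential in a power of $1/\varepsilon$. The scheme is therefore not practical, and the algorithm of Demaine et al. (2021) has a better bound when $\Delta$ is small. One exponential comes from choosing a truncation level and a resampling scale among $L$ dyadic values. We do not know whether it can be removed. Theorem 4 also leaves open the case of non-metric inputs with $k=1$.

## Appendix A: Proofs for Landmark Search

Under Assumption 1, $|\rho_i-\rho_j|\le d_{ij}$. We use this throughout.

### A.1 Bounded Costs

**Lemma 1.** *If every vector in a labeling $g$ has norm at most $t$, then $\bar R_{ij}(x(g))\le5mt/\sigma$ for all $i,j$.*

*Proof.* In a minimum spanning tree, each edge on the path from $a$ to $b$ has length at most $d_{ab}$. Hence $|w_a-w_b|\le mt\,d_{ab}$. Since $d_{\nu(i)\nu(j)}\le d_{ij}+\rho_i+\rho_j$, we obtain, for $i\neq j$,

$$
|x_i(g)-x_j(g)|\le mt\,(d_{ij}+2\rho_i+2\rho_j)\le5mt\,D_{ij}/\sigma. \qquad\square
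$$

Grid vectors have norm at most $kH$. Thus all costs in Algorithm 1 lie in $[-\Lambda,\Lambda]$.

### A.2 A Near-Optimal Grid Configuration

**Lemma 2.** *Over the choice of landmarks, $\mathbb E\theta\le2\delta$ and*

$$
\mathbb E\min_g\bar G(x(g))\le G^*+C\sqrt\delta,
$$

*where $g$ ranges over labelings with values in $\Gamma$.*

*Proof.* Fix $i$. A uniform object $j$ and the $m$ landmark draws are exchangeable. Hence $j$ is strictly closer to $i$ than all landmarks with probability at most $1/(m+1)$. This gives $\mathbb E\theta\le2\delta$.

**Choice of a level.** Write $R=R(x^*)$. By (1),

$$
\sum_{t=1}^L4^t\operatorname{av}\mathbf 1\{R>2^t\}\le\tfrac43\operatorname{av}R^2\le2 .
$$

So there is $K\in\{2,4,\dots,2^L\}$, not depending on the landmarks, such that

$$
K^2\operatorname{av}\mathbf 1\{R>K\}\le2/L .
$$

By a union bound, $x^*$ is $K$-Lipschitz on $A$ except with probability at most $m^2/L=\delta^3$. On the exceptional event we use the zero labeling, whose value is $0\le G^*+1$.

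Call $i$ *bad* if $|x_i^*-x^*_{\nu(i)}|>K\rho_i$, and let $\beta$ be the fraction of bad objects. A bad object has $R_{ia}>K$ for some landmark $a$. With $M=2K\sqrt k$, it follows that

$$
M^2\,\mathbb E\beta\le4kK^2\,m\operatorname{av}\mathbf 1\{R>K\}\le8km/L\le8\delta^3. \tag{4}
$$

**Truncation.** Suppose that $x^*$ is $K$-Lipschitz on $A$. Extend each coordinate by the formula of McShane (1934),

$$
z_{i,l}=\min_{a\in A}\,(x^*_{a,l}+Kd_{ia}).
$$

The resulting map $z$ agrees with $x^*$ on $A$ and is $(M/2)$-Lipschitz.

Let $u_i$ be the projection of $x_i^*-z_i$ onto the ball of radius $M\rho_i$ about the origin, and put $x'_i=z_i+u_i$. If $i$ is not bad, then $|x_i^*-z_i|\le(K+M/2)\rho_i\le M\rho_i$, so $x'_i=x^*_i$.

Projection onto a centered ball is 1-Lipschitz in the point and in the radius. Therefore

$$
|u_i-u_j|\le|x_i^*-x_j^*|+\tfrac32Md_{ij},
$$

and so $R(x')\le R+2M$. As $2M\ge1$, this implies $|1-R(x')|\le|1-R|+2M$. Only pairs with a bad endpoint have changed, so

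$$
\|1-R(x')\|_{\rm av}\le\|1-R\|_{\rm av}+2M\sqrt{2\beta}.
$$

Also $0\le\bar R(x')\le R(x')$, and the two ratios agree outside $\Theta$. Hence

$$
\|1-\bar R(x')\|_{\rm av}\le\|1-R(x')\|_{\rm av}+\sqrt\theta .
$$

**Rounding.** The configuration $x'$ agrees with $x^*$ on $A$, and $|x'_i-x'_{\nu(i)}|\le\frac32M\rho_i$. Up to translation, it is therefore of the form (3), with labels of norm at most $\frac32M\le H$.

Rounding to $\Gamma$ moves each label by at most $kh$. The map (3) is linear, so by Lemma 1 each $\bar R_{ij}$ changes by at most $5mkh/\sigma=\delta$. The rounded labeling $g$ thus satisfies

$$
\|1-\bar R(x(g))\|_{\rm av}\le\sqrt{1+G^*}+\zeta,\qquad \zeta=2M\sqrt{2\beta}+\sqrt\theta+\delta .
$$

Consequently $\bar G(x(g))\le G^*+2\zeta+\zeta^2$. By (4) and the bound on $\mathbb E\theta$, we have $\mathbb E\zeta^2\le C\delta$. This proves the lemma. $\square$

### A.3 Completion of the Proof of Theorem 1

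We use Hoeffding's maximal inequality in the following form. For $q$ functions with values in $[-\Lambda,\Lambda]$ and $N$ independent samples, the expected largest absolute error of the $q$ sample means is at most $\Lambda\sqrt{2\ln(2q)/N}$. For the sample sizes in steps 2 and 4, this is at most $\Lambda/J=\delta$.

Condition on $A$. Take an optimal grid labeling $g^0$ and fix its tree labels. For $t=1,\dots,J$, obtain $g^t$ from $g^{t-1}$ by relabeling $V_t$ with the rule of step 3, using the guesses $\gamma_{tl}=g^{t-1}_{j_{tl}}$. Then $x(g^J)\in\mathcal L$, and $g^{t-1}$ is independent of the $t$th sample.

For $i\in V_t$, put

$$
\Phi_i(\gamma)=\frac1n\sum_jF_{ij}(\gamma,g_j^{t-1}).
$$

The label $g_i^t$ minimizes a sample version of $\Phi_i$. Hence $\mathbb E[\Phi_i(g_i^t)-\Phi_i(g_i^{t-1})]\le2\delta$.

By symmetry of the costs, the change in $\bar G$ at step $t$ equals

$$
\frac2n\sum_{i\in V_t}\big[\Phi_i(g_i^t)-\Phi_i(g_i^{t-1})\big]
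+\frac1{n^2}\sum_{\substack{i,j\in V_t\\ i\ne j}}E_{ij},
$$

where

$$
E_{ij}=F_{ij}(g_i^t,g_j^t)-F_{ij}(g_i^t,g_j^{t-1})-F_{ij}(g_i^{t-1},g_j^t)+F_{ij}(g_i^{t-1},g_j^{t-1})\le4\Lambda .
$$

At most $n^2/J$ ordered pairs of distinct objects share a block. Summing over $t$ gives

$$
\mathbb E[\bar G_{\min}\mid A]\le\bar G(x(g^0))+4\delta+4\Lambda/J=\bar G(x(g^0))+8\delta .
$$

The maximal inequality for step 4 gives $\mathbb E|\widehat G-\bar G_{\min}|\le\delta$. It also shows that the selected configuration has expected value at most $\mathbb E\bar G_{\min}+2\delta$. Step 5 cannot increase this value. Lemma 2 completes the proof. $\square$

## Appendix B: Proofs for One-Step Refinement

By Remark 1, $G(\hat x)\le Q_\xi(\hat x)\le Q_\xi(y)$ for every configuration $y$. We construct a random $y$ for which $\mathbb EQ_\xi(y)$ is small. The algorithm does not compute it.

Write $\bar R=\bar R(x)$. The hypothesis $\bar G(x)\le0$ gives $\operatorname{av}\bar R^2\le2\|\bar R\|_{\rm av}$, and so

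$$
\operatorname{av}\bar R^2\le4. \tag{5}
$$

In Sections B.1–B.4, the scale $s$ is fixed. We will use that

$$
\sigma\le s\le\delta/100,\qquad |r_i-r_j|\le s\,d_{ij}.
$$

### B.1 Properties of the Resampling

Let $P_{ia}=\Pr(T(i)=a)$. The matrix $P$ is the identity on $A$. For $i\in U$, competing exponential variables give $\Pr(\kappa(i)=c)=\phi_c(i)$. Thus, on $U$,

$$
P_{ia}=\sum_{c\in U}\frac{\phi_c(i)\,\phi_c(a)}{\sum_{b\in U}\phi_c(b)} .
$$

So $P$ is symmetric and doubly stochastic. If $P_{ia}>0$, then $d_{ia}\le r_i+r_a$, and consequently

$$
d_{ia}\le3\min(r_i,r_a),\qquad \max(r_i,r_a)\le1.01\min(r_i,r_a). \tag{6}
$$

For $p\in U$, define

$$
\lambda_p=\Big(\frac{|B(p,2r_p)|}{|B(p,r_p/2)|}\Big)^{1/2},\qquad \omega_p=\frac{\delta r_p}{16\lambda_p}.
$$

Call $p$ *padded* if $\kappa$ is constant on $B(p,\omega_p)$. This ball lies in $U$, because $\omega_p<\rho_p$.

Write $f(i)$ for the vector $(f_c(i))_{c\in U}$. Each coordinate is 2-Lipschitz in $i$, and

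$$
|f(i)|\ge\tfrac12r_i\,|B(i,r_i/2)|^{1/2}. \tag{7}
$$

**Lemma 3.** *Each $p\in U$ is padded with probability at least $1-\delta$.*

*Proof.* Let $f_c^-$ and $f_c^+$ be the minimum and maximum of $f_c$ on $B(p,\omega_p)$. For $c$ with $f_c^->0$, consider the event

$$
\frac{W_c}{(f_c^-)^2}<\frac{W_{c'}}{(f_{c'}^+)^2}\quad\text{for all }c'\ne c\text{ with }f_{c'}^+>0 .
$$

It has probability at least $(f_c^-)^2/|f^+|^2$, and it forces $\kappa=c$ on the whole ball. These events are disjoint. So $p$ fails to be padded with probability at most

$$
1-\frac{|f^-|^2}{|f^+|^2}\le\frac{2|f^+-f^-|}{|f^+|}.
$$

The vector $f^+-f^-$ is supported in $B(p,2r_p)$, and its entries are at most $4\omega_p$. Since $|f^+|\ge|f(p)|$, (7) bounds the failure probability by $16\lambda_p\omega_p/r_p=\delta$. $\square$

### B.2 The Comparison Configuration

Let $z_i=\mathbb E\tilde x_i=\sum_aP_{ia}x_a$. Put $\psi_i=1$ for $i\in A$. For $i\in U$, put

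$$
\psi_i=\max\Big(\{0\}\cup\{1-d_{ip}/\omega_p:\ p\in U\text{ is padded}\}\Big).
$$

Define

$$
y_i=z_i+\psi_i(\tilde x_i-z_i).
$$

A padded object has $\psi_i=1$. By Lemma 3, therefore, $\Pr(\psi_i\ne1)\le\delta$.

For $i\in U$, the pair $(T(i),\psi_i)$ depends only on the variables $(W_c,\pi_c)$ with $c\in B(i,2r_i)$. Indeed, a point $p$ can affect $\psi_i$ only if $d_{ip}<\omega_p\le r_p/16$. In that case $B(p,\omega_p)\subseteq B(i,r_i/4)$. For $j$ in this ball, $\kappa(j)$ depends only on the variables indexed by $B(j,r_j)\subseteq B(i,2r_i)$.

Call a pair of distinct objects *far* if $d_{ij}>\max(r_i,r_j)/\delta$, and *close* otherwise. Since $s<\delta$, every close pair lies in $\Theta$.

### B.3 Bounds for Far Pairs

Let $(i,j)$ be far. The balls $B(i,2r_i)$ and $B(j,2r_j)$ are disjoint, so $(T(i),\psi_i)$ and $(T(j),\psi_j)$ are independent.

Suppose that $P_{ia}P_{jb}>0$. By (6), $|d_{ab}-d_{ij}|\le6\delta d_{ij}$. Moreover, $\sigma\rho_a\le r_a\le2\delta d_{ij}\le d_{ab}$, and the same holds for $b$. Hence

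$$
(1-6\delta)\,d_{ij}\le D_{ab}=d_{ab}\le(1+6\delta)\,d_{ij}. \tag{8}
$$

**Lemma 4.** $\displaystyle n^{-2}\sum_{(i,j)\ \mathrm{far}}\mathbb ER_{ij}(y)^2\le\operatorname{av}\bar R^2+C\delta$.

*Proof.* We have $y_i=\sum_ap_{ia}x_a$ for the random probability vector

$$
p_{ia}=\psi_i\mathbf 1\{T(i)=a\}+(1-\psi_i)P_{ia}.
$$

It satisfies $\mathbb Ep_{ia}\le(1+\delta)P_{ia}$. For a far pair, Jensen's inequality, independence and (8) give

$$
\mathbb ER_{ij}(y)^2\le(1+\delta)^2(1+6\delta)^2\sum_{a,b}P_{ia}P_{jb}\bar R_{ab}^2 .
$$

Now sum over $i,j$, use that $P$ is doubly stochastic, and apply (5). $\square$

### B.4 Bounds for Close Pairs

For $i\in U$, define the local energy

$$
q_i=r_i^{-2}\sum_{c\in B(i,5r_i/\delta)}\mathbb E|\tilde x_i-x_c|^2 .
$$

**Lemma 5.** $\displaystyle\sum_{(i,j)\ \mathrm{close}}\mathbb ER_{ij}(y)^2\le C\delta^{-2}\sum_{i\in U}q_i$.

*Proof.* For $i\in U$, put

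$$
b_i^-=|B(i,r_i/8)|,\qquad b_i^+=|B(i,2r_i/\delta)|,
$$

$$
o_i=r_i\Big(\frac{q_i}{b_i^+}\Big)^{1/2},\qquad \ell_i=\frac{17}{\delta r_i}\Big(\frac{b_i^+}{b_i^-}\Big)^{1/2}.
$$

**A common reference point.** Let $(i,j)$ be close. Then $|r_i-r_j|\le0.01\max(r_i,r_j)$. In particular, $i,j\in U$ and $j\in B(i,2r_i/\delta)$.

Let $\bar x$ be the mean of $x_c$ over the set $B(i,2r_i/\delta)\cup B(j,2r_j/\delta)$. This set has at least $b_i^+$ elements and lies in $B(i,5r_i/\delta)$. Jensen's inequality gives $\|\tilde x_i-\bar x\|_2\le o_i$. Since $z_i$ is the mean of $\tilde x_i$,

$$
\|\tilde x_i-\bar x\|_2\le o_i,\qquad |z_i-\bar x|\le o_i,\qquad \|\tilde x_i-z_i\|_2\le o_i. \tag{9}
$$

The corresponding bounds hold for $j$, with the same $\bar x$.

**Case 1: $d_{ij}>\min(r_i,r_j)/8$.** Here $d_{ij}\ge\max(r_i,r_j)/9$. By (9), $\|y_i-\bar x\|_2\le2o_i$, and likewise for $j$. Thus

$$
\|R_{ij}(y)\|_2\le18\,(o_i/r_i+o_j/r_j).
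$$

Each $i$ has at most $b_i^+$ close partners. The total contribution of these pairs is therefore at most

$$
C\sum_ib_i^+o_i^2/r_i^2=C\sum_iq_i .
$$

**Case 2: $d_{ij}\le\min(r_i,r_j)/8$.** Call $p\in U$ *relevant* if $\min(d_{ip},d_{jp})<\omega_p$. For a relevant $p$,

$$
d_{ip}\le r_i/8+(r_i+s\,d_{ip})/16,
$$

so $d_{ip}\le r_i/4$ and $|r_p-r_i|\le0.01r_i$. It follows that

$$
B(i,r_i/8)\subseteq B(p,r_p/2),\qquad B(p,2r_p)\subseteq B(i,2r_i/\delta).
$$

Hence $1/\omega_p\le\ell_i$. By symmetry,

$$
1/\omega_p\le\ell:=\min(\ell_i,\ell_j)\quad\text{for every relevant }p. \tag{10}
$$

We first bound $z_i-z_j$. Let $e(i)=f(i)/|f(i)|$, so that $\phi_c(i)=e_c(i)^2$. The vector $f(i)-f(j)$ is supported in $B(i,2r_i)$, and its entries have absolute value at most $2d_{ij}$. The point $i$ is itself relevant. So (7) and (10) give

$$
|e(i)-e(j)|\le\frac{2|f(i)-f(j)|}{|f(i)|}\le\frac{8\lambda_id_{ij}}{r_i}\le\frac{d_{ij}}{\omega_i}\le\ell d_{ij}.
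$$

With $\mu_c=\mathbb Ex_{\pi_c}$, we can write

$$
z_i-z_j=\sum_c\big(e_c(i)-e_c(j)\big)\big(e_c(i)+e_c(j)\big)(\mu_c-\bar x).
$$

By Jensen's inequality and (9), $\sum_c\phi_c(i)|\mu_c-\bar x|^2\le o_i^2$, and likewise for $j$. The Cauchy–Schwarz inequality now yields

$$
|z_i-z_j|\le\ell d_{ij}(o_i+o_j). \tag{11}
$$

Next we show that, for every outcome of the resampling,

$$
|y_i-y_j|\le|z_i-z_j|+\ell d_{ij}\big(|\tilde x_i-z_i|+|\tilde x_j-z_j|\big). \tag{12}
$$

Only relevant points affect $\psi_i$ and $\psi_j$, so (10) gives $|\psi_i-\psi_j|\le\ell d_{ij}$. If $\kappa(i)=\kappa(j)$, then $\tilde x_i=\tilde x_j$ and

$$
y_i-y_j=(1-\psi_j)(z_i-z_j)+(\psi_i-\psi_j)(\tilde x_i-z_i),
$$

which gives (12).

Suppose instead that $\kappa(i)\ne\kappa(j)$. If $\psi_i=1-d_{ip}/\omega_p>0$ for a padded $p$, then $i\in B(p,\omega_p)$, so $j\notin B(p,\omega_p)$. Therefore

$$
\psi_i\le(d_{jp}-d_{ip})/\omega_p\le\ell d_{ij}.
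$$

The same bound holds for $\psi_j$, and (12) follows from the definition of $y$.

Combining (9), (11) and (12), we obtain

$$
\|R_{ij}(y)\|_2\le2(\ell_io_i+\ell_jo_j).
$$

In this case each $i$ has at most $b_i^-$ partners. The total contribution is therefore at most $16\sum_ib_i^-\ell_i^2o_i^2$. The ball sizes cancel in each term:

$$
b_i^-\ell_i^2o_i^2=17^2\delta^{-2}q_i .
$$

Adding the two cases proves the lemma. $\square$

### B.5 Completion of the Proof of Theorem 2

Expectations now include the choice of $s$.

**The quadratic term.** Let $i\in U$, and suppose that $P_{ia}>0$ and $c\in B(i,5r_i/\delta)$ with $c\ne a$. By (6), $d_{ac}\le6r_a/\delta$. Since $\sigma\le s$,

$$
D_{ac}\le d_{ac}+\sigma\rho_a\le7r_a/\delta .
$$

Using $r_i^{-2}\le2r_a^{-2}$ and $\sum_iP_{ia}=1$, we obtain

$$
\sum_{i\in U}q_i\le2\sum_{a\in U}\sum_{c\ne a}\bar R_{ac}^2\Big(\frac{D_{ac}}{s\rho_a}\Big)^2\mathbf 1\Big\{\frac{D_{ac}}{s\rho_a}\le\frac7\delta\Big\}.
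$$

Fix $a$ and $c$. As $s$ ranges over its $L$ dyadic values, the factors multiplying $\bar R_{ac}^2$ form part of a geometric series with sum at most $C\delta^{-2}$. By Lemma 5 and (5),

$$
\mathbb E\Big[n^{-2}\sum_{(i,j)\ \mathrm{close}}R_{ij}(y)^2\Big]\le\frac{C}{\delta^4L}=C\delta .
$$

Together with Lemma 4, this gives

$$
\mathbb E\operatorname{av}R(y)^2\le\operatorname{av}\bar R^2+C\delta. \tag{13}
$$

**The linear term.** Let $X_{ij}=R_{ij}(\tilde x)$ for far pairs, and let $X_{ij}=0$ otherwise. By independence, (8) and (5), $\mathbb E\operatorname{av}X^2\le C$. For each fixed $s$, independence and (8) also give

$$
\mathbb E[\operatorname{av}X\mid s]\ge(1-6\delta)\,n^{-2}\sum_{(i,j)\ \mathrm{far}}\ \sum_{a,b}P_{ia}P_{jb}\bar R_{ab}.
$$

Taken over all pairs $(i,j)$, the normalized sum would equal $\operatorname{av}\bar R$. A pair that is not far either lies in $\Theta$ or has the form $(i,i)$ with $i\in A$. Pairs of the second kind contribute zero. Pairs of the first kind contribute at most $2\sqrt\theta$, by the Cauchy–Schwarz inequality, double stochasticity and (5). Thus

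$$
\mathbb E\operatorname{av}X\ge\operatorname{av}\bar R-12\delta-2\sqrt\theta. \tag{14}
$$

Let $I_{ij}=\langle\xi_{ij},y_i-y_j\rangle/d_{ij}$ for $i\ne j$, and let $I_{ii}=0$. If $(i,j)$ is far and $\psi_i=\psi_j=1$, then $I_{ij}=X_{ij}$. Let $\mathcal E$ be the set of all other pairs of distinct objects. Its expected size is at most $(\theta+2\delta)n^2$, and

$$
I\ge X-\mathbf 1_{\mathcal E}\,\big(X+R(y)\big).
$$

By the Cauchy–Schwarz inequality, (13) and (14),

$$
\mathbb E\operatorname{av}I\ge\operatorname{av}\bar R-C\sqrt{\delta+\theta}.
$$

Since $Q_\xi(y)=\operatorname{av}R(y)^2-2\operatorname{av}I$, we conclude that

$$
\mathbb EG(\hat x)\le\mathbb EQ_\xi(y)\le\bar G(x)+C\sqrt{\delta+\theta}. \qquad\square
$$

## Appendix C: Proofs for the Approximation Scheme

### C.1 Proof of Theorem 3

**Reduction of the dimension.** Suppose that $k>k_0:=1/\delta$. Apply to $x^*$ a $k_0\times k$ matrix with independent $N(0,1/k_0)$ entries. Each ratio $R_{ij}$ is multiplied by a nonnegative random variable $\chi$ with $\mathbb E\chi^2=1$ and $\mathbb E\chi^4=1+2\delta$.

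For $u\ge0$, we have $2u-3u^2+u^4=u(u-1)^2(u+2)\ge0$. Hence $\mathbb E\chi\ge1-\delta$. By (1), the projected configuration has expected value at most $G^*+2\delta$. We may therefore work in dimension $\min(k,k_0)$ and pad the output with zeros.

**Accuracy.** Run Algorithm 1 and then Algorithm 2. Theorems 1 and 2 and Jensen's inequality give

$$
\mathbb EG(\hat x)\le G^*+C\sqrt\delta .
$$

Choosing $\delta$ of order $\varepsilon^2$, with a small enough constant, gives the stated bound on $S$.

**Running time.** We have $L=O(\varepsilon^{-10})$ and $\ln|\Gamma|=O(L/\delta)$. The numbers $J$, $N$ and $\ln|\mathcal L|$ are all $2^{O(L)}$.

One position of one listed configuration can be computed in $2^{O(L/\delta)}$ operations. Step 4 of Algorithm 1 therefore takes $2^{2^{O(L)}}$ operations. Computing the selected configuration takes $n2^{O(L/\delta)}$ operations.

Its exact evaluation and the resampling take $O(n^2/\delta)$ operations. Gaussian elimination solves (2) in $O(n^3+n^2/\delta)$ operations. Including the padding, the total is $O(n^3+nk)+2^{2^{O(L)}}$. $\square$

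### C.2 Proof of Corollary 1

By Section C.1, we may assume that $k\le1/\delta$. The list $\mathcal L$ contains the zero configuration, so $\bar G_{\min}\le0$. Applying Theorem 2 to the best member of $\mathcal L$ gives, for every outcome of Algorithm 1,

$$
\bar G_{\min}\ge G^*-C\sqrt{\delta+\theta}.
$$

Theorem 1 gives $\mathbb E\bar G_{\min}\le G^*+C\sqrt\delta$ and $\mathbb E\theta\le2\delta$. Hence $\mathbb E|\bar G_{\min}-G^*|\le C\sqrt\delta$, and so $\mathbb E|\widehat G-G^*|\le C\sqrt\delta$.

Return $1+\frac n{n-1}\widehat G$. Computing $\widehat G$ needs only the distances among the objects drawn in steps 1, 2 and 4 of Algorithm 1. There are $2^{O(L)}$ of them. $\square$

## Appendix D: Proof of Theorem 4

We use the following result of Berman and Karpinski (1999). There is a constant $\gamma_0\in(0,1)$ such that, given a 3-regular graph with edge set $E_0$ and an integer $t_0$, it is NP-hard to distinguish a maximum cut of at least $t_0$ from one of at most $t_0-\gamma_0|E_0|$.

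Replace every edge by a path with three edges. This increases the maximum cut by exactly $2|E_0|$. Give the original vertices color 1, and give the two inner vertices of each path colors 2 and 3. We obtain a properly 3-colored graph of maximum degree 3, with $p$ vertices and $q$ edges, where $p/2\le q\le3p/2$.

Put $\gamma=\gamma_0/3$ and $t=t_0+2|E_0|$. It is NP-hard to distinguish a maximum cut of at least $t$ from one of at most $t-\gamma q$. We may assume that $p$ is large.

### D.1 Construction

Let $b_0=0$. Let $b_1,b_2,b_3$ be unit vectors at mutual angles of $120^\circ$ in the plane of the first two coordinates. Let $b_4,\dots,b_{k+1}$ be the remaining $k-2$ coordinate vectors.

For $c\in\{1,2,3\}$, obtain $v_c$ by rotating $b_c$ counterclockwise through $90^\circ$ in that plane. Then $\langle v_c,v_{c'}\rangle=-1/2$ for $c\ne c'$.

The objects are the $p$ graph vertices, together with $k+2$ groups of $p$ objects each, indexed by $0,\dots,k+1$. Thus $n=(k+3)p$. For a small constant $\lambda>0$ chosen below, define four types of dissimilarities.

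1. Objects in distinct groups $a$ and $a'$ have dissimilarity $|b_a-b_{a'}|$.
2. A vertex of color $c$ has dissimilarity $1$ to group $0$, and $\sqrt2$ to groups $c,4,\dots,k+1$.
3. Adjacent vertices have dissimilarity $(\lambda p)^{-1/2}$.
4. All other pairs have dissimilarity $n^2$.

Let $n_4$ be the number of unordered pairs of type 4, and put

$$
W(x)=p^{-2}\Big(\tbinom n2S(x)-n_4\Big).
$$

If a configuration has diameter $O(n)$, then the pairs of type 4 contribute $n_4+O(n)$ to $\binom n2S(x)$.

An optimal configuration has such a diameter. Indeed, $S\le1$ forces every pair of type 1 or 2 to have length at most $2(n+1)$. Any two objects are joined by a path of at most two such pairs.

### D.2 Completeness

Let signs $\tau_i\in\{\pm1\}$ define a cut of size at least $t$. Put group $a$ at $b_a$, and put a vertex $i$ of color $c$ at $\tau_iv_c$.

Pairs of types 1 and 2 have zero cost. An edge $ij$ has squared length $2+\tau_i\tau_j$, which is $1$ if the edge is cut and $3$ otherwise. Hence

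$$
\min W\le\lambda(3q-2t)/p+o(1). \tag{15}
$$

### D.3 Soundness

Suppose that every cut has size at most $t-\gamma q$. We show that

$$
\min W>\lambda(3q-2t+\gamma q)/p. \tag{16}
$$

Otherwise, an optimal $x$ has $W(x)\le6\lambda$. For large $p$, its pairs of types 1 and 2 then have total cost at most $7\lambda p^2$.

Choose a uniform representative of each group, independently. Let $Z_0$ be the total cost among the representatives. Let $Z_i$ be the total cost of the type 2 pairs that join vertex $i$ to representatives. The mean of $Z_0+p^{-1}\sum_iZ_i$ is at most $7\lambda$, so we may fix representatives that achieve this bound. Then $Z_0\le7\lambda$, and all but $7\sqrt\lambda\,p$ vertices satisfy $Z_i\le\sqrt\lambda$. Call the vertices that satisfy this bound *good*.

Put $\eta=\gamma/48$. We claim that, if $\lambda$ is small enough in terms of $k$ and $\eta$, then a single isometry brings every good vertex of color $c$ within $\eta$ of $\{\pm v_c\}$.

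To prove the claim, suppose that it fails along a sequence with $\lambda\to0$. Translate the representative of group 0 to the origin. The representatives and the good vertices are then bounded. Along a subsequence, the representatives converge to points with the same mutual distances as the $b_a$. After a fixed isometry, they converge to the $b_a$ themselves.

Any limit of good vertices of color $c$ is then at distance $1$ from $0$, and at distance $\sqrt2$ from $b_c,b_4,\dots,b_{k+1}$. It is thus a unit vector orthogonal to these $k-1$ orthonormal vectors, and so equals $\pm v_c$. This contradiction proves the claim.

Fix such a $\lambda$, also requiring $126\sqrt\lambda\le\gamma/4$. Give each good vertex the sign $\tau_i$ of the nearby point $\pm v_c$, and give the other vertices arbitrary signs. For large $p$, an edge with two good endpoints has cost at least

$$
\lambda p\big(\sqrt{2+\tau_i\tau_j}-3\eta\big)^2\ge\lambda p\,(2+\tau_i\tau_j-12\eta).
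$$

At most $21\sqrt\lambda\,p$ edges have an endpoint that is not good. The cut defined by $\tau$ has size at most $t-\gamma q$. Therefore

$$
\begin{aligned}
W(x)&\ge\frac\lambda p\big(3q-2(t-\gamma q)-12\eta q-63\sqrt\lambda\,p\big)-o(1)\\
&\ge\frac\lambda p\big(3q-2t+\tfrac32\gamma q\big)-o(1).
\end{aligned}
$$

For large $p$, this contradicts the assumed upper bound and proves (16).

### D.4 Completion of the Proof

By (15) and (16), the values of $\mathrm{OPT}_k$ in the two cases are separated by at least $\lambda\gamma/(k+3)^2-o(1)$.

Round each dissimilarity to a rational number within a factor $1\pm1/n$. Inequality (1) does not use the triangle inequality, and it shows that this rounding changes $\mathrm{OPT}_k$ by $O(1/n)$. The aspect ratio is at most $n^3$.

The theorem follows with $\varepsilon_k=\lambda\gamma/\big(4(k+3)^2\big)$. $\square$
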